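# A sharp resolution limit for periodic Wasserstein data matching under high-frequency noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well data matching with the quadratic Wasserstein ($W_2$) misfit rejects high-frequency noise in linear inverse problems on the $d$-dimensional torus. The forward operator is a convolution that smooths by $\alpha\ge0$ derivatives, the unknown lies in a ball of $\mathcal H^\beta$, and the exact datum is a probability density bounded away from zero. The noisy datum is a probability measure whose Fourier coefficients are correct up to frequency $k$, so least squares with a spectral cutoff has error $O(k^{-\beta})$.

First, we show that every reconstruction whose $W_2$ misfit does not exceed that of a fixed smooth initial guess has worst-case $L^2$ error at least of order $k^{-2\beta/(\alpha+\beta+2)}$, even for noise of small relative amplitude. Second, for $\alpha+\beta>1+d/2$, we prove that minimizing the $W_2$ misfit over the a priori class attains this rate. For such noise, the exponent $\beta/(\alpha+\beta+1)$ suggested by the analysis of Engquist, Ren and Yang therefore improves to $2\beta/(\alpha+\beta+2)$ and no further. For Gaussian deconvolution, an explicit example shows that the same reconstructions, started from a constant, can lose features at frequencies of order $\sqrt{\log k}$.

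## 1 Introduction

We consider the recovery of a function $m$ from a noisy measurement $\nu$ of $g=Am$, where $A$ is a smoothing linear operator. When the data are probability measures, one may look for a model $m'$ that makes
$$
\tfrac12W_2^2(Am',\nu) \tag{1.1}
$$
small. This misfit is used in seismic imaging [6] and in unfolding problems [5], and a common argument for it is its insensitivity to oscillatory noise.

Engquist, Ren and Yang [7] explained this insensitivity by comparing $W_2$ with a weighted $\dot{\mathcal H}^{-1}$ norm; see also [14]. Suppose that $A$ gains $\alpha$ derivatives and $m\in\mathcal H^\beta$. For noise of size $\delta$ in $\mathcal H^{-1}$, their Theorem 3.1 bounds the error of $\mathcal H^{-1}$ matching with a spectral cutoff by $\delta^{\beta/(\alpha+\beta+1)}$. By linearization, they infer the same resolution for $W_2$.

That estimate uses only the size of the noise. Bounded noise located above frequency $k$ has $\delta\lesssim1/k$, but a Sobolev misfit with cutoff $k$ ignores it completely. It is natural to expect that $W_2$, being close to a Sobolev norm near the solution, can do the same. We prove that it cannot, and we find the rate it does achieve.

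| Reconstruction | $L^2$ error |
|---|---|
| Estimate of [7] with $\delta=1/k$ | $k^{-\beta/(\alpha+\beta+1)}$ |
| $W_2$ matching (Theorems 3.2 and 5.2) | $k^{-2\beta/(\alpha+\beta+2)}$ |
| Sobolev least squares with cutoff $k$ | $k^{-\beta}$ |

Our results are for periodic problems with exact data bounded away from zero. The lower bound holds for all $\alpha\ge0$, $\beta>0$ and $d\ge1$. It covers every method whose output fits the raw datum at least as well as a fixed smooth initial guess. The matching upper bound requires $\alpha+\beta>1+d/2$. It allows arbitrary noise above frequency $k$, provided that $\nu$ remains a probability measure.

Earlier estimates of noise sensitivity [6, 11] control the value of the transport cost, whereas our question concerns its minimizers. The closest precedent we know is the observation of Feizi, Farnia, Ginart and Tse [8] that the $W_2$ fit of a one-parameter Gaussian family to random samples converges slowly in high dimension. Our upper bound uses a displacement estimate in the spirit of the large-scale regularity theory of Goldman, Huesmann and Otto [9]. We prove the version we need by a compactness argument of the type introduced in [1, 15]. We also adapt a duality argument from [12], where the Brenier potential is assumed to be strongly convex. That assumption can fail for the data considered here.

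Section 2 fixes the noise model and recalls the necessary facts on optimal transport. Section 3 contains the lower bounds. Section 4 estimates the transport from the exact datum to the noisy one, and Section 5 uses this estimate to prove the upper bound. Section 6 discusses the scope of the results.

## 2 Background and problem setup

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with Lebesgue measure normalized to have total mass one. Functions and measures on $\mathbb T^d$ are identified with their periodic lifts, and Lebesgue measure on $\mathbb R^d$ carries the same normalization. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and
$$
\|u\|_{\mathcal H^s}^2=\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{2s}|\hat u(\xi)|^2 .
$$
The projection onto frequencies $|\xi|\le k$ is denoted by $P_k$.

The forward operator $A$ is a bounded Fourier multiplier that maps real functions to real functions and has $\hat A(0)=1$. Except in Section 3.1, we assume that
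$$
\Lambda^{-1}\langle\xi\rangle^{-\alpha}\le|\hat A(\xi)|\le\Lambda\langle\xi\rangle^{-\alpha} \tag{2.1}
$$
for some $\alpha\ge0$ and $\Lambda\ge1$. Fix $\beta>0$, $M>1$ and $0<c_0<1$. We set $\kappa:=\alpha+\beta$ and introduce the a priori class
$$
\mathcal M:=\Big\{m:\ \int m=1,\ \ \|m\|_{\mathcal H^\beta}\le M,\ \ Am\ge c_0\Big\}.
$$
A *trial model* is any $m'\in L^2$ for which $Am'$ is a probability density. An *initial guess* is a function $m_0\in\mathcal M\cap C^\infty$ with $\|m_0\|_{\mathcal H^\beta}<M$ and $\min Am_0>c_0$. The constant $1$ is an example.

For an integer $k\ge1$, the admissible noisy versions of a density $g$ form the set
$$
\mathcal N_k(g):=\{\nu\text{ a probability measure}:\ \hat\nu(\xi)=\hat g(\xi)\text{ for }|\xi|\le k\}.
$$
Let $m\in\mathcal M$ and $\nu\in\mathcal N_k(Am)$. In any Sobolev norm for which $\nu$ has finite norm, least squares over the frequencies $|\xi|\le k$ returns $A^{-1}P_k\nu=P_km$. Its error is at most $Mk^{-\beta}$.

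**Transport potentials.** Put $\Phi_\nu(f):=\frac12W_2^2(f,\nu)$, where the cost is the squared distance on the torus. For every probability density $p$ and probability measure $\nu$, there is a periodic Lipschitz function $\phi$ such that $|x|^2/2-\phi$ is convex on $\mathbb R^d$ and $T(x)=x-\nabla\phi(x)$ pushes $p$ forward to $\nu$ [4, 13]. We call any such function a *potential from $p$ to $\nu$*. Convexity and periodicity give $|\nabla\phi|\le\pi\sqrt d$.

Define the periodic function $\phi^c(y):=\min_{x\in\mathbb R^d}\big(\frac12|x-y|^2-\phi(x)\big)$. Then $\phi(x)+\phi^c(y)\le\frac12|x-y|^2$, with equality for $y=T(x)$ by convexity. It follows that
$$
\Phi_\nu(p)=\frac12\int|\nabla\phi|^2p=\int\phi\,p+\int\phi^c\,d\nu, \tag{2.2}
$$
and that every probability density $f$ satisfies
$$
\Phi_\nu(f)\ge\Phi_\nu(p)+\int\phi\,(f-p). \tag{2.3}
$$
In particular, $\Phi_\nu$ is convex.

**Reconstruction methods.** Our lower bounds apply to every trial model $m'$ with
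$$
W_2(Am',\nu)\le W_2(Am_0,\nu). \tag{2.4}
$$

**Remark 2.1.** Condition (2.4) holds for each of the following.

- Every iterate of a descent method for (1.1) that starts at $m_0$, whatever the stopping rule.
- Every minimizer of (1.1) over a set containing $m_0$. With $m_0=1$, this includes all spectral cutoffs.
- Every minimizer of (1.1) plus a penalty that is smallest at $m_0$. The penalty need not be convex, and its weight may depend on the data.

With $m_0=1$, the last case includes Tikhonov, total variation and entropy regularization.

## 3 Frequency responses to high-frequency noise

### 3.1 Deconvolution with two noise modes

We begin with an explicit example, which does not require (2.1). The noise consists of two nearby high frequencies whose difference is the frequency of the signal.

**Theorem 3.1.** *Let $q\ge1$ be an integer with $\hat A(qe_1)\ne0$, and let $N\ge10q$ be a multiple of $q$. Let $0<a\le1/4$ and $0<\varepsilon\le a^2q^2/(4N^2)$. Set*
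$$
g=1-\varepsilon\cos qx_1,\qquad \nu=g+a\cos Nx_1+a\cos(N+q)x_1,
$$
*and let $m$ be the solution of $Am=g$ with frequencies $0$ and $\pm qe_1$. Then every trial model $m'$ with $W_2(Am',\nu)\le W_2(1,\nu)$ satisfies*
$$
\|m'-m\|_{L^2}\ge\frac{\|m-1\|_{L^2}}{1+34\rho/a},\qquad \rho:=\sup_{|j|\ge2}\frac{|\hat A(jqe_1)|}{|\hat A(qe_1)|}. \tag{3.1}
$$
*If moreover $Am'=1+\theta\cos qx_1$, then $\theta\ge0$.*

*Proof.* We construct the potential from $1$ to $\nu$, which depends on $x_1$ only. Define
$$
G(y):=\frac{\varepsilon}{q^2}\cos qy-\frac a{N^2}\cos Ny-\frac a{(N+q)^2}\cos(N+q)y,
$$
and put $E:=G'$ and $F(y):=y+E(y)$. Since $F'=\nu>0$, the increasing map $T=F^{-1}$ pushes $1$ forward to $\nu$.

Define $\phi$ by $\phi(F(y))=G(y)+\frac12E(y)^2$. Differentiation gives $\phi'(F(y))=E(y)$, that is, $T(x)=x-\phi'(x)$. Thus $\phi$ is a potential from $1$ to $\nu$. It is even and $2\pi/q$-periodic. The assumptions on the parameters give
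$$
|E|\le2.01\,a/N,\qquad |\phi|\le3a/N^2 .
$$

Let $b:=\int\phi(x)\cos qx\,dx$. We integrate by parts twice, use $\phi''=1-T'$, and substitute $x=F(y)$. This yields
$$
q^2b=\int T'(x)\cos qx\,dx=\int\cos\big(qy+qE(y)\big)\,dy .
$$
By orthogonality,
$$
\int E\sin qy\,dy=-\frac{\varepsilon}{2q},\qquad \int E^2\cos qy\,dy=\frac{a^2}{2N(N+q)} .
$$
We expand the cosine to second order in $qE$. Using $q/N\le1/10$ and $aq/N\le1/40$, we obtain
$$
q^2b\le\frac\varepsilon2-\frac{a^2q^2}{4N(N+q)}+\frac16\Big(\frac{2.01\,aq}N\Big)^3\le-\frac{a^2q^2}{16N^2}. \tag{3.2}
$$

If $W_2(Am',\nu)\le W_2(1,\nu)$, then (2.3) gives $\int\phi\,(Am'-1)\le0$. Since $b<0$, this proves the last assertion. It also gives
$$
\int\phi\,A(m-m')\ge\int\phi\,(g-1)=\varepsilon|b| .
$$
The function $m-m'$ has mean zero, and the frequencies of $\phi$ are multiples of $qe_1$. We separate the frequencies $\pm qe_1$ from the others. By (3.2), $\|\phi\|_{L^2}\le48|b|/a$, and so
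$$
\varepsilon|b|\le|\hat A(qe_1)|\,|b|\,\big(\sqrt2+48\rho/a\big)\,\|m-m'\|_{L^2}.
$$
Since $\|m-1\|_{L^2}=\varepsilon/(\sqrt2\,|\hat A(qe_1)|)$, this implies (3.1). ∎

**Key observations.** The true pattern has $\theta=-\varepsilon$, so within its own one-parameter family it is either erased or reversed. The true model fits the datum worse than a constant does. The proof is unchanged if the noise is multiplied by $-1$, so the conclusion also holds for mean-zero noise with a random sign.

The following formal computation explains the effect; it is not used in the proofs. If $\phi$ is the potential from $f$ to $\nu$, then
$$
\nu-f\approx\operatorname{div}(f\nabla\phi)+\tfrac12\sum_{i,j}\partial_i\partial_j\big(f\,\partial_i\phi\,\partial_j\phi\big).
$$
The linearization in [7] keeps only the first term on the right. Minimizing over slowly varying $f$ removes the slow part of $\phi$, but the square of its fast part has a slowly varying envelope. An envelope of frequency $q$ therefore produces a false signal of size $a^2q^2/N^2$.

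**Gaussian deconvolution.** Fix $a$ and $\sigma>0$, and let $\hat A(\xi)=e^{-\sigma^2|\xi|^2/2}$. For large $k$, take
$$
m=1-\tfrac12\cos qx_1,\qquad 2\sigma^{-1}\sqrt{\log k}\le q\le k/10,
$$
and let $N$ be the least multiple of $q$ greater than $k$. Then $\varepsilon\le1/(2k^2)$, so Theorem 3.1 applies, and $\rho\to0$ as $k\to\infty$. Every trial model satisfying (2.4) with $m_0=1$ has error at least $(1-o(1))\|m-1\|_{L^2}$. Least squares with cutoff $k$ recovers $m$ exactly from the same datum.

### 3.2 Resolution limit around a general background

The obstruction is not caused by the choice of a constant initial guess. For a general background, we prescribe the potential first and then read off the datum and the true model.

**Theorem 3.2.** *Assume (2.1), and let $m_0$ be an initial guess and $\eta>0$. There are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$, there exist $m\in\mathcal M$ and a smooth density $\nu\in\mathcal N_k(Am)$, with $|\nu-Am|\le\eta\,Am$, such that every trial model satisfying (2.4) obeys*
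$$
\|m'-m\|_{L^2}\ge c\,k^{-2\beta/(\alpha+\beta+2)} . \tag{3.3}
$$

*Proof.* Let $g_0=Am_0$. The constants $a,\gamma\in(0,1/6]$ will be chosen small and independent of $k$. Put
$$
N=2k,\qquad q=\lfloor\gamma N^{2/(\kappa+2)}\rfloor,\qquad t=q/N .
$$
As $k\to\infty$, we have $q\to\infty$ and $t\le N^{-\kappa/(\kappa+2)}\to0$. Define
$$
\phi(x):=\frac a{N^2}\big(\cos Nx_1+\cos(N+q)x_1\big)-\frac{a^2}{4N^2}\cos qx_1 .
$$
For large $k$, $|\partial_1^2\phi|\le3a$, so $T=\mathrm{id}-\nabla\phi$ is a diffeomorphism and the gradient of a convex function. Let $\nu:=T_\#g_0$. Then $\phi$ is a potential from $g_0$ to $\nu$, and
$$
\nu(T(x))=\frac{g_0(x)}{1-\partial_1^2\phi(x)}. \tag{3.4}
$$
We set $g:=g_0+P_k(\nu-g_0)$ and $m:=A^{-1}g$. By construction, $\hat\nu=\hat g$ for $|\xi|\le k$.

*Step 1: the low frequencies of $\nu$.* We have $\partial_1\phi=N^{-1}V(qx_1,Nx_1)$, where
$$
V(\theta,\omega)=-a\sin\omega-a(1+t)\sin(\omega+\theta)+\tfrac14a^2t\sin\theta .
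$$
Write $e^{i\tau V}-1=\sum_{j,l}c_{jl}(\tau)e^{i(j\theta+l\omega)}$. Since $\hat\nu(\xi)=\int e^{-i\xi\cdot T(x)}g_0(x)\,dx$,
$$
\hat\nu(\xi)-\hat g_0(\xi)=\sum_{j,l}c_{jl}(\xi_1/N)\,\hat g_0\big(\xi-(jq+lN)e_1\big). \tag{3.5}
$$

The function $V$ is uniformly bounded on the strip $|\operatorname{Im}\theta|,|\operatorname{Im}\omega|\le1$, and its average in $\omega$ is $\frac14a^2t\sin\theta$. We apply Cauchy's estimates to $e^{i\tau V}-1$ and to $e^{i\tau V}-1-i\tau V$. For $|\tau|\le1$, they give
$$
|c_{jl}(\tau)|\le Ce^{-|j|-|l|},\qquad |c_{j0}(\tau)|\le C\big(t|\tau|+\tau^2\big)e^{-|j|}. \tag{3.6}
$$
The coefficients of $e^{i\theta}$ in $V$ and $V^2$ are $a^2t/(8i)$ and $a^2(1+t)/2$, respectively. Hence
$$
c_{10}(t)=\tfrac18a^2t^2-\tfrac14a^2t^2+O(t^3)=-\tfrac18a^2t^2+O(t^3). \tag{3.7}
$$

Suppose that $|\xi|\le k$ and $l\ne0$. Then either $|j|\ge1/(4t)$ or $|\xi-(jq+lN)e_1|\ge N/4$. Since $g_0$ is smooth, the terms with $l\neq0$ in (3.5) sum to $O(N^{-J})$ for every $J$, uniformly in $|\xi|\le k$.

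*Step 2: admissibility.* For $\xi=\xi'+jqe_1$, we have
$$
\langle\xi\rangle\le q+|\xi|\le3q\langle j\rangle\langle\xi'\rangle .
$$
Thus (3.5) and (3.6) give, for each $s\ge0$,
$$
\sum_\xi\langle\xi\rangle^s|\hat g(\xi)-\hat g_0(\xi)|\le C_s\,q^{s+2}N^{-2}+o(1),
$$
where $C_s$ depends only on $s$ and $g_0$.

The choice $s=\kappa$ yields $\|m-m_0\|_{\mathcal H^\beta}\le C\gamma^{\kappa+2}+o(1)$. The choice $s=0$ yields $\|g-g_0\|_{L^\infty}\to0$. Hence $m\in\mathcal M$ if $\gamma$ is small and $k$ is large. Also $T\to\mathrm{id}$ uniformly, so (3.4) gives $|\nu-g|\le\eta g$ if $a$ is small and $k$ is large.

*Step 3: the error.* Take $\xi=qe_1$ in (3.5). The term $(j,l)=(1,0)$ equals $c_{10}(t)$. The other terms with $l=0$ sum to $o(t^2)$, by (3.6) and the decay of $\hat g_0$. By (3.7),
$$
\int(g-g_0)\cos qx_1=-\tfrac18a^2t^2+o(t^2).
$$
The two high modes of $\phi$ are orthogonal to $g-g_0$. Therefore, for large $k$,
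$$
\int\phi\,(g-g_0)\ge\frac{a^4t^2}{33N^2}.
$$

If $m'$ satisfies (2.4), then $\int\phi\,(Am'-g_0)\le0$ by (2.3). The frequencies of $\phi$ have modulus at least $q$, and $\|\phi\|_{L^2}\le N^{-2}$. Consequently,
$$
\frac{a^4t^2}{33N^2}\le\int\phi\,A(m-m')\le\Lambda q^{-\alpha}N^{-2}\|m-m'\|_{L^2}.
$$
So $\|m-m'\|_{L^2}\ge c\,q^{\alpha+2}N^{-2}$, and the definition of $q$ gives (3.3). ∎

## 4 Optimal transport to noisy data

To show that Theorem 3.2 is sharp, we must control the square of the displacement for arbitrary noise. A bound on $W_2$ controls this square only in $L^1$, and we need more. The noisy datum may be singular, so the classical regularity theory for optimal maps is not available.

For a $C^2$ function $\zeta$ and $R>0$, define
$$
[\zeta]_R:=\int\sup_{|z|\le R}|D^2\zeta(x+z)|\,dx .
$$
The first estimate below uses the standard Fourier smoothing device; compare [2].

**Lemma 4.1.** *Let $g$ be a bounded probability density, $\nu\in\mathcal N_k(g)$, and $\phi$ a potential from $g$ to $\nu$. Let $R\ge\max(\|\nabla\phi\|_{L^\infty},1/k)$. For $\zeta\in C^2(\mathbb T^d)$,*
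$$
\Big|\int\zeta\,d(\nu-g)\Big|\le Ck^{-2}[\zeta]_R,\qquad \Big|\int g\,\nabla\zeta\cdot\nabla\phi\Big|\le CR^2[\zeta]_R, \tag{4.1}
$$
*where $C=C_d\|g\|_{L^\infty}$. The same holds for $\zeta\in C_c^2(\mathbb R^d)$, with all integrals taken over $\mathbb R^d$.*

*Proof.* Choose an even Schwartz function $\chi$ with integral one and Fourier transform supported in the unit ball. The function $\zeta_k(y)=\int\zeta(y+z/k)\chi(z)\,dz$ has only frequencies $|\xi|\le k$, so $\int\zeta_k\,d(\nu-g)=0$. Since $\chi$ is even, Taylor's formula gives
$$
|\zeta_k(y)-\zeta(y)|\le k^{-2}\int_0^1\!\!\int|z|^2|\chi(z)|\,|D^2\zeta(y+tz/k)|\,dz\,dt .
$$
For each fixed $z'$,
$$
\int|D^2\zeta(y+z')|\,d\nu(y)=\int|D^2\zeta(x-\nabla\phi(x)+z')|\,g(x)\,dx\le\|g\|_{L^\infty}[\zeta]_R .
$$
The same bound holds with $g$ in place of $\nu$. This proves the first estimate.

Expanding $\zeta(x-\nabla\phi(x))$ gives
$$
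\Big|\int\zeta\,d(\nu-g)+\int g\,\nabla\zeta\cdot\nabla\phi\Big|\le\tfrac12R^2\|g\|_{L^\infty}[\zeta]_R,
$$
which proves the second. For compactly supported $\zeta$, apply the periodic case to $\sum_{n\in\mathbb Z^d}\zeta(\cdot+2\pi n)$. ∎

We will use the Jörgens–Calabi–Pogorelov theorem in the following form: a convex function on $\mathbb R^d$ that solves $\det D^2u=1$ in the Alexandrov sense is a quadratic polynomial. It is proved for viscosity solutions in [3], and Alexandrov solutions are viscosity solutions [10, Chapter 1].

**Proposition 4.2.** *Let $g\ge c_0>0$ be a probability density with Lipschitz constant at most $L$, and let $\nu\in\mathcal N_k(g)$. Every potential $\phi$ from $g$ to $\nu$ satisfies*
$$
\|\nabla\phi\|_{L^\infty}\le C(d,c_0,L)/k .
$$

*Proof.* We may assume that $\phi$ is not constant. Let $\ell>0$ be the least number such that
$$
|\phi(x)-\phi(y)|\le\ell^{3/2}(\ell+|x-y|)^{1/2}\qquad\text{for all }x,y\in\mathbb R^d. \tag{4.2}
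$$
By periodicity and continuity, equality holds for some pair with $|x-y|\le\pi\sqrt d$. In particular, $\ell^2\le\operatorname{osc}\phi\le\pi^2d$.

At a point of differentiability, $\phi(x+z)\le\phi(x)+\nabla\phi(x)\cdot z+|z|^2/2$. Taking $z$ of length $\ell$ in the direction of $-\nabla\phi(x)$ and using (4.2), we find
$$
\|\nabla\phi\|_{L^\infty}\le(\sqrt2+\tfrac12)\ell\le2\ell .
$$
It therefore suffices to bound $k\ell$. Suppose that there are examples $(g_n,\nu_n,\phi_n,k_n,\ell_n)$ with $k_n\ell_n\to\infty$. We pass to subsequences without further comment.

*Step 1: rescaling.* Since $\ell_n$ is bounded, $k_n\to\infty$. The densities $g_n$ converge uniformly. Comparing Fourier coefficients shows that $\nu_n$ converges weakly to the same limit. Thus $W_2(g_n,\nu_n)\to0$, and (2.2) gives $\|\nabla\phi_n\|_{L^2}\to0$. The $\phi_n$ are uniformly Lipschitz, so $\operatorname{osc}\phi_n\to0$ and $\ell_n\to0$.

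After translating and adding constants, we may assume that equality in (4.2) holds at a pair $(0,y_n)$ and that $\phi_n(0)=0$. Put
$$
r_n=\ell_n+|y_n|,\qquad \epsilon_n=\frac{\ell_n}{r_n},\qquad \psi_n(z)=\frac{\phi_n(r_nz)}{\ell_n^{3/2}r_n^{1/2}},\qquad G_n(z)=g_n(r_nz).
$$
Then
$$
|\psi_n(z)-\psi_n(z')|\le(\epsilon_n+|z-z'|)^{1/2},\qquad |\nabla\psi_n|\le2\epsilon_n^{-1/2}.
$$
Moreover, $\psi_n(0)=0$, and $|\psi_n|=1$ at some point of the closed unit ball.

We may assume that $\epsilon_n\to\epsilon\in[0,1]$ and $r_n\to r<\infty$. We may also assume that $G_n\to G\ge c_0$ locally uniformly, with $\nabla G_n\to\nabla G$ weakly-$*$ in $L^\infty$. If $r=0$, then $G$ is constant.

We apply the Arzelà–Ascoli argument, using the first bound on $\psi_n$ if $\epsilon=0$ and the second if $\epsilon>0$. It shows that $\psi_n\to\psi$ locally uniformly, where
$$
\psi\text{ is continuous and nonconstant},\qquad|\psi(z)|\le(1+|z|)^{1/2}. \tag{4.3}
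$$

For $\zeta\in C_c^\infty(\mathbb R^d)$, we have $[\zeta(\cdot/r_n)]_{2\ell_n}\le C_\zeta r_n^{d-2}$. For large $n$, Lemma 4.1 applies with $R=2\ell_n$.

*Step 2: the case $\epsilon=0$.* After rescaling, the second estimate in (4.1) reads
$$
\Big|\int G_n\nabla\zeta\cdot\nabla\psi_n\Big|\le C_\zeta\,\epsilon_n^{1/2}.
$$
Integrating by parts and passing to the limit, we get $\int\psi\operatorname{div}(G\nabla\zeta)=0$.

If $r=0$, then $\psi$ is harmonic. This contradicts (4.3) by Liouville's theorem.

If $r>0$, then $\psi$ and $G$ have period $2\pi/r$ in each variable. By a partition of unity and density, the identity holds on a period cell for all periodic $\zeta\in\mathcal H^2$. Let $\bar\psi$ be the mean of $\psi$. Since $G$ is Lipschitz and positive, the equation $\operatorname{div}(G\nabla\zeta)=\psi-\bar\psi$ has a solution in that space. Testing with it gives $\psi=\bar\psi$, which again contradicts (4.3).

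*Step 3: the case $\epsilon>0$.* Here $r=0$, since $\ell_n\to0$. The convex functions
$$
u_n(z)=\tfrac12|z|^2-r_n^{-2}\phi_n(r_nz)
$$
converge locally uniformly to $u=\frac12|z|^2-\epsilon^{3/2}\psi$. Hence $\nabla u_n\to\nabla u$ almost everywhere. Also $|\nabla u_n(z)-z|\le2$. The first estimate in (4.1) becomes
$$
\Big|\int\big(\zeta(\nabla u_n)-\zeta\big)G_n\Big|\le C_\zeta(k_nr_n)^{-2}\to0 .
$$
Since $G$ is a positive constant, $\nabla u$ preserves Lebesgue measure on $\mathbb R^d$.

The slopes that are subgradients of $u$ at two different points form a null set $Z$. For a compact set $K$, the set $(\nabla u)^{-1}(\partial u(K))$ contains almost all of $K$ and is contained in $K\cup(\nabla u)^{-1}(Z)$. Preservation of measure therefore gives $|\partial u(K)|=|K|$. Thus $\det D^2u=1$ in the Alexandrov sense. By the Jörgens–Calabi–Pogorelov theorem, $\psi$ is a polynomial, which contradicts (4.3). ∎

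## 5 Resolution analysis of Wasserstein inverse matching

Throughout this section, $\kappa>1+d/2$. Let $\mathcal G$ be the convex set of probability densities $f\ge c_0$ with $\|f\|_{\mathcal H^\kappa}\le\Lambda M$. It contains $A\mathcal M$, and its elements are uniformly Lipschitz. All constants depend only on $d,\alpha,\beta,c_0,\Lambda$ and $M$.

The next result says that the misfit grows quadratically away from the exact datum, up to a linear term of size $k^{-2}$. Direct use of the triangle inequality would only locate a minimizer within $W_2$ distance $O(k^{-1})$ of the exact datum.

**Theorem 5.1.** *Let $\kappa>1+d/2$. For all $f,g\in\mathcal G$, $k\ge1$ and $\nu\in\mathcal N_k(g)$,*
$$
\Phi_\nu(f)-\Phi_\nu(g)\ge c\,\|f-g\|_{\mathcal H^{-1}}^2-Ck^{-2}\big(\|f-g\|_{L^2}+k^{-\kappa}\big). \tag{5.1}
$$

*Proof.* Put $h=f-g$ and $B=\|h\|_{L^2}+k^{-\kappa}$. Let $\phi$ be a potential from $g$ to $\nu$. By Proposition 4.2, we can choose $R=C/k$ with $R\ge\max(\|\nabla\phi\|_{L^\infty},1/k)$.

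*Step 1: test functions.* For $p\in\mathcal G$, let $\zeta_p$ be the mean-zero solution of $-\operatorname{div}(p\nabla\zeta_p)=h$. We claim that
$$
\int\zeta_ph\ge c\|h\|_{\mathcal H^{-1}}^2,\qquad \|D^2\zeta_p\|_{L^\infty}\le C,\qquad [\zeta_p]_{4R}\le CB. \tag{5.2}
$$
The first bound follows from $\int\zeta_ph=\int p|\nabla\zeta_p|^2$ and $\|h\|_{\mathcal H^{-1}}\le\|p\nabla\zeta_p\|_{L^2}$.

For the others, write
$$
-\Delta\zeta_p=h/p+\nabla\log p\cdot\nabla\zeta_p .
$$
The coefficients $1/p$ and $\nabla\log p$ are bounded in $\mathcal H^{\kappa-1}$. Since $\kappa-1>d/2$, they are bounded multipliers on $\mathcal H^s$ for $0\le s\le\kappa-1$. Starting from the energy estimate and iterating, we obtain
$$
\|\zeta_p\|_{\mathcal H^{s+2}}\le C\|h\|_{\mathcal H^s},\qquad 0\le s\le\kappa-1 .
$$
The case $s=\kappa-1$ shows that $\zeta_p\in C^2$ and gives the second bound in (5.2).

Now let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on the ball of radius $4$, and let $w=D^2\zeta_p$. We apply the Sobolev embedding to $z\mapsto\chi(z)w(x+Rz)$ and then Parseval's identity in $x$. This gives
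$$
\int\sup_{|z|\le4R}|w(x+z)|^2dx
\le C\sum_\xi|\hat w(\xi)|^2\,\|\chi e^{iR\xi\cdot z}\|_{\mathcal H^{\kappa-1}(\mathbb R^d)}^2
\le C\sum_\xi\langle R\xi\rangle^{2\kappa-2}|\hat w(\xi)|^2 .
$$
By interpolation and Young's inequality,
$$
[\zeta_p]_{4R}\le C\big(\|h\|_{L^2}+k^{1-\kappa}\|h\|_{\mathcal H^{\kappa-1}}\big)\le C\big(\|h\|_{L^2}+k^{-\kappa}\|h\|_{\mathcal H^\kappa}\big)\le CB .
$$
This proves (5.2). Taking $p=g$ and applying Lemma 4.1, we find
$$
\Big|\int\phi h\Big|=\Big|\int g\,\nabla\zeta_g\cdot\nabla\phi\Big|\le Ck^{-2}B. \tag{5.3}
$$

*Step 2: long displacements.* Define
$$
\mathcal E(p):=\Phi_\nu(p)-\Phi_\nu(g)-\int\phi\,(p-g).
$$
This functional is convex, nonnegative, and zero at $g$. From now on let $p=(f+g)/2$, so that $0\le\mathcal E(p)\le\mathcal E(f)/2$. Let $\tilde\phi$ be a potential from $p$ to $\nu$, and put $v=-\nabla\tilde\phi$.

The function
$$
\Gamma(x,y):=\tfrac12|x-y|^2-\phi(x)-\phi^c(y)
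$$
is nonnegative. Since $\phi^c\le-\phi$ and $\phi$ is $R$-Lipschitz, we also have $\Gamma(x,y)\ge\frac14|x-y|^2$ whenever $|x-y|\ge4R$. By (2.2), $\int\Gamma(x,x+v(x))\,p(x)\,dx=\mathcal E(p)$. Hence
$$
\int_{\{|v|>4R\}}|v|^2p\le4\mathcal E(p)\le2\mathcal E(f). \tag{5.4}
$$

*Step 3: conclusion.* Inequality (2.3) at $p$ gives
$$
\frac12\int\tilde\phi h\le\Phi_\nu(f)-\Phi_\nu(p)=\mathcal E(f)-\mathcal E(p)+\frac12\int\phi h .
$$
Together with (5.3), this implies
$$
\int\tilde\phi h\le2\mathcal E(f)+Ck^{-2}B. \tag{5.5}
$$

Next we expand $\zeta_p(x+v(x))$ to first order and use $\int p\,\nabla\zeta_p\cdot\nabla\tilde\phi=\int\tilde\phi h$. We obtain
$$
\int\zeta_p\,d\nu=\int\zeta_p\,p-\int\tilde\phi h+\mathcal R .
$$
Splitting the remainder according to whether $|v|\le4R$, and using (5.2) and (5.4), we get
$$
|\mathcal R|\le8R^2\|p\|_{L^\infty}[\zeta_p]_{4R}+\|D^2\zeta_p\|_{L^\infty}\mathcal E(f)\le Ck^{-2}B+C\mathcal E(f).
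$$
Since $p=g+h/2$, the expansion can be rewritten as
$$
\frac12\int\zeta_ph=\int\tilde\phi h+\int\zeta_p\,d(\nu-g)-\mathcal R .
$$
Lemma 4.1, (5.2) and (5.5) now give
$$
\|h\|_{\mathcal H^{-1}}^2\le C\mathcal E(f)+Ck^{-2}B .
$$
Finally, $\mathcal E(f)\le\Phi_\nu(f)-\Phi_\nu(g)+Ck^{-2}B$ by (5.3). This proves (5.1). ∎

**Theorem 5.2.** *Assume (2.1) and $\alpha+\beta>1+d/2$. Let $m\in\mathcal M$ and $\nu\in\mathcal N_k(Am)$. Every $m'\in\mathcal M$ with $W_2(Am',\nu)\le W_2(Am,\nu)$ satisfies*
$$
\|m'-m\|_{L^2}\le C\,k^{-2\beta/(\alpha+\beta+2)} .
$$
*In particular, this holds for every minimizer of (1.1) over $\mathcal M$.*

*Proof.* Minimizers exist because $\mathcal M$ is compact in $L^2$ and the misfit is continuous on it. Let $h=A(m'-m)$ and $X=\|h\|_{\mathcal H^{-1}}$. Since $h$ is bounded in $\mathcal H^\kappa$, interpolation gives
$$
\|h\|_{L^2}\le CX^{\kappa/(\kappa+1)},\qquad \|h\|_{\mathcal H^\alpha}\le CX^{\beta/(\kappa+1)} .
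$$
By Theorem 5.1,
$$
X^2\le Ck^{-2}X^{\kappa/(\kappa+1)}+Ck^{-\kappa-2}.
$$
Because $(\kappa+2)^2\ge4(\kappa+1)$, this implies $X\le Ck^{-2(\kappa+1)/(\kappa+2)}$. The result follows from $\|m'-m\|_{L^2}\le\Lambda\|h\|_{\mathcal H^\alpha}$. ∎

**Optimal resolution.** Fix an initial guess $m_0$, and assume (2.1) and $\alpha+\beta>1+d/2$. A minimizer over $\mathcal M$ satisfies (2.4). Theorems 3.2 and 5.2 therefore give, as $k\to\infty$,
$$
\inf_{\mathcal S}\ \sup_{m\in\mathcal M}\ \sup_{\nu\in\mathcal N_k(Am)}\|\mathcal S(\nu)-m\|_{L^2}\asymp k^{-2\beta/(\alpha+\beta+2)},
$$
where the infimum is over all reconstruction rules whose output is a trial model satisfying (2.4). The rule that attains this rate does not need to know $k$. In the terminology of [7], the optimal spatial resolution is $k^{-2/(\alpha+\beta+2)}$. For example, if $\alpha=\beta=2$ and $d\le5$, then $W_2$ matching resolves frequencies up to order $k^{1/3}$. The estimate of [7] predicts $k^{1/5}$, and least squares with a cutoff reaches $k$.

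**Remark 5.3.** Theorem 5.1 does not involve $A$, so it also applies to nonlinear forward maps with range in $\mathcal G$. Suppose that $\kappa\ge2$ and that the $L^2$ and $\mathcal H^{-1}$ distances are equivalent on that range, as they are within a fixed finite-dimensional space. Then (5.1) bounds the $L^2$ distance from the exact datum to a minimizing prediction by $Ck^{-2}$. Theorem 3.1, with $q$ fixed and $\varepsilon=a^2q^2/(4N^2)$, shows that this order is attained in a one-parameter linear model.

## 6 Concluding remarks

For periodic linear problems with exact data bounded away from zero, we have shown that the $W_2$ misfit suppresses noise above frequency $k$ only to second order in $1/k$. What remains is a low-frequency bias, which the inversion amplifies. When $\alpha+\beta>1+d/2$, this mechanism determines the worst-case rate exactly. The result is consistent with Theorem 3.1 of [7], which concerns Sobolev misfits and noise with an arbitrary spectrum. It shows that replacing $W_2$ by the $\dot{\mathcal H}^{-1}$ norm gives the wrong answer for high-frequency noise.

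The lower bounds concern the misfit applied to the raw datum. They do not apply if the noise is filtered out before matching. They are also worst-case statements that use a modulated noise amplitude, and they make no claim about white noise.

For $\alpha+\beta\le1+d/2$, the lower bound remains valid, but we have not proved a matching upper bound. We also leave open the sharp rate for data that may vanish, and the sharp joint dependence on the amplitude and the frequency of the noise.
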